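# AIRLINE SEAT ALLOCATION WITH DEPENDENT DEMANDS BOOKING IN ANY ORDER

Claude

*Autonomous unpublished manuscript*

This paper treats booking control on one flight leg without cancellations, when demands have an arbitrary joint distribution and fare classes book in any order. Assuming that requests are observed whether or not they are accepted, we show that optimal protection levels are conditional quantiles of an explicitly constructed *effective demand*. The quantile conditions are necessary and sufficient for a set of levels to be optimal at every capacity. They reduce to the conditions of Brumelle and McGill for independent classes that book from the lowest fare to the highest. When only marginal distributions are given, we find the smallest possible optimal revenue, together with fixed levels that guarantee it. For low-before-high bookings, one joint distribution is least favorable at all capacities, and under that distribution Belobaba's EMSR levels are exactly optimal.

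---

An airline that sells one cabin at several fares must decide how many seats to hold for requests that have not yet arrived. Brumelle and McGill (1993) solved this problem when the demands $X_1,\dots,X_n$ at fares $f_1>\dots>f_n$ are independent and lower classes book first. They proved that fixed protection levels are optimal. For continuous demands, with $S_k=X_1+\dots+X_k$, the levels solve

$$f_{k+1}=f_1\Pr[S_1>p_1,\dots,S_k>p_k],\qquad k=1,\dots,n-1. \tag{1}$$

The first equation is the rule of Littlewood (1972). Curry (1990) and Wollmer (1992) reached equivalent solutions.

Robinson (1995) extended (1) to independent classes that book one after another in any order of fares. Interleaved arrivals have been handled by dynamic programming (Lee and Hersh 1993, Lautenbacher and Stidham 1999), including semi-Markov demand (Brumelle and Walczak 2003). That state-dependent protection levels exist is a standard consequence of concavity of the value function, but this describes the levels only through that function.

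For dependent demands, the only counterpart of (1) known to us is the two-class rule of Brumelle et al. (1990), which requires monotone association. Banciu, Ødegaard and Stanciu (2018) give distribution-free bounds for the EMSR heuristics under dependence. Müller and Rüschendorf (2001) found the least value of an optimal stopping problem with given marginals, which corresponds to a cabin with one seat.

We assume neither independence nor an order of booking. The assumptions retained are these:

1. *One leg:* All classes draw on a common pool of seats. (Section 5 allows more general capacity constraints.)
2. *Firm bookings:* There are no cancellations or no-shows.
3. *Recorded requests:* The airline sees the requests of a period before acting on them, and what it learns does not depend on what it accepts.

Assumption 3 gives the airline more information than Brumelle and McGill allow. Fixed levels that are optimal here are therefore also optimal among their admissible policies. We do not solve the general dependent problem in which refused requests go unobserved.

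The contributions are as follows:

1. The optimality conditions are extended to every joint distribution and every order of arrival, with a converse and an exact dual formula for the optimal revenue (Theorem 1). Simply conditioning (1) on past demands gives wrong levels (Section 3.2).
2. For low-before-high bookings, independence is replaced by a weaker condition under which fixed levels are optimal at all capacities. The condition is also necessary when demands are positive and ties have probability zero. We bound the loss when it fails (Theorem 2).
3. For given marginals and any order of arrival, the least optimal revenue is the value of a separable concave program whose variables are protection levels (Theorem 3).
4. For low-before-high bookings, the least favorable distribution has a closed form. Under it, the approximation of Belobaba (1987), which Brumelle and McGill call EMSRa, is exact (Theorem 4).

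To illustrate the first result, suppose that lower classes book first and ties have probability zero. Let $\mathcal F_{k+1}$ be the information available when class $k+1$ books. The replacement for (1) is

$$f_{k+1}=f_1\Pr[Y_k>p_k\mid\mathcal F_{k+1}],\qquad Y_1=X_1,\qquad Y_{k+1}=Y_k+X_{k+1}I_{[Y_k>p_k]}. \tag{2}$$

Thus every class faces Littlewood's rule against a single demand $Y_k$ at the full fare.

Section 1 sets out the model, and Section 2 constructs the effective demand. Section 3 derives the optimality conditions. Section 4 treats unknown dependence, and Section 5 makes the comparison with EMSRa.

## 1. NOTATION AND ASSUMPTIONS

The fares are $f_1>\dots>f_M>0$. Put $f_{M+1}=0$ and $a_m=f_m-f_{m+1}$. There are $n$ booking periods, numbered backward so that period 1 is last.

Let $D_{km}$ be the total demand of classes $1,\dots,m$ in period $k$. Demands are finite, may be discrete or continuous, and satisfy $0=D_{k0}\le D_{k1}\le\dots\le D_{kM}$. The demand at fares above $z$ is

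$$D_k(z)=D_{km}\qquad\text{for } f_{m+1}\le z<f_m .$$

Requests that are seen one at a time are modeled by periods containing at most one request.

Information is described by σ-algebras $\mathcal F_n\subseteq\dots\subseteq\mathcal F_1$, and the demands of period $k$ are $\mathcal F_k$-measurable. The σ-algebras may also contain forecasts or random numbers.

A *policy* for capacity $C$ sells an $\mathcal F_k$-measurable amount $u_k\in[0,\min(s_k,D_{kM})]$ in period $k$, where $s_n=C$ and $s_{k-1}=s_k-u_k$. Within a period, the highest fares are served first. The revenue is therefore

$$R=\sum_{k=1}^n\sum_{m=1}^M a_m\min(u_k,D_{km})=\sum_{k=1}^n\int_0^{f_1}\min(u_k,D_k(z))\,dz. \tag{3}$$

Let $V(C)$ be the supremum of $ER$ over all policies.

*Protection levels* are finite $\mathcal F_{k+1}$-measurable variables $0=p_{k0}\le p_{k1}\le\dots\le p_{k,M-1}$, for $0\le k<n$. In period $k+1$, class $m+1$ may book only while more than $p_{km}$ seats remain. That is,

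$$u_k=\max_{1\le j\le M}\min\{D_{kj},(s_k-p_{k-1,j-1})^+\}. \tag{4}$$

The levels are *fixed* if they are constants.

In the *low-before-high model*, $n=M$ and only class $k$ books in period $k$, with demand $X_k$. Then $D_k(z)=X_kI_{[z<f_k]}$, and only the levels $p_k=p_{kk}$ matter. Rule (4) becomes $u_k=\min\{X_k,(s_k-p_{k-1})^+\}$, with $p_0=0$.

## 2. THE REVENUE FUNCTION

For real numbers,

$$\min(\alpha,\beta)+\min(\alpha',\beta')\le\min(\alpha+\alpha',\beta+\beta'), \tag{5}$$

with equality if and only if $(\alpha-\beta)(\alpha'-\beta')\ge0$. The first lemma identifies cases of equality for a protection level policy.

**Lemma 1.** *Let $u_k$ be given by (4). Suppose that $y\ge p_{k-1,m-1}$ and, if $m<M$, that $y\le p_{k-1,m}$. Then*

$$\min(u_k,D_{km})+\min(s_{k-1},y)=\min(s_k,D_{km}+y).$$

**Proof.** If $u_k<D_{km}$, the term $j=m$ in (4) shows that $u_k\ge s_k-p_{k-1,m-1}$. Hence $s_{k-1}\le y$.

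If $u_k>D_{km}$, the maximum in (4) is positive and is attained at some $j>m$. Hence $u_k\le s_k-p_{k-1,m}$, and $s_{k-1}\ge y$.

In every case $(u_k-D_{km})(s_{k-1}-y)\ge0$, so (5) is an equality. ∎

### 2.1. The Effective Demand

Call random prices $Z_1,\dots,Z_n$ *neutral* if each $Z_k$ is uniform on $(0,f_1)$ and independent of $\mathcal F_k$. They may depend on later demands, and may be defined on an extension of the probability space. By (3), any policy and any neutral prices satisfy

$$ER=f_1E\sum_k\min(u_k,D_k(Z_k))\le f_1E\min\Big(C,\sum_kD_k(Z_k)\Big). \tag{6}$$

This bound is in the spirit of information relaxation (Brown, Smith and Sun 2010). We now construct prices that make it exact at all capacities simultaneously.

Let $\xi_1,\dots,\xi_n$ be uniform on $(0,1)$, independent of each other and of $\mathcal F_1$. Put $Y_0=0$. Given $Y_{k-1}$, use a regular conditional distribution to define

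$$G_k(y)=f_1\Pr[Y_{k-1}>y\mid\mathcal F_k],\qquad G_k^-(y)=f_1\Pr[Y_{k-1}\ge y\mid\mathcal F_k],$$

and set

$$Z_k=(1-\xi_k)\,G_k(Y_{k-1})+\xi_k\,G_k^-(Y_{k-1}),\qquad Y_k=Y_{k-1}+D_k(Z_k). \tag{7}$$

We call $Y_k$ the *effective demand* of the last $k$ periods. Its construction involves neither the capacity nor a policy. Outcomes in which later effective demand is high receive a low price, and so collect more of the current demand.

**Lemma 2.** *The prices in (7) are neutral, and every policy satisfies*

$$ER=f_1E\min(C,Y_n)-f_1\sum_kE\Delta_k, \tag{8}$$

*where*

$$\Delta_k=\min(s_k,Y_k)-\min(u_k,D_k(Z_k))-\min(s_{k-1},Y_{k-1}).$$

*Moreover, $\Delta_k\ge0$, with equality if and only if $(u_k-D_k(Z_k))(s_{k-1}-Y_{k-1})\ge0$.*

**Proof.** For any real random variable $Y$ and an independent uniform $\xi$, the function $(1-\xi)\Pr[Y>y]+\xi\Pr[Y\ge y]$, evaluated at $y=Y$, is uniform on $(0,1)$. This is the distributional transform (Rüschendorf 2009). Since $\xi_k$ is independent of $(\mathcal F_k,Y_{k-1})$, applying it conditionally on $\mathcal F_k$ proves neutrality.

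The sum of the $\Delta_k$ telescopes to $\min(C,Y_n)-\sum_k\min(u_k,D_k(Z_k))$. Thus (8) follows from the equality in (6). The last assertion is (5). ∎

## 3. OPTIMAL PROTECTION LEVELS

For $0\le k<n$ and $1\le m<M$, consider the condition

$$f_1\Pr[Y_k>p_{km}\mid\mathcal F_{k+1}]\;\le\; f_{m+1}\;\le\; f_1\Pr[Y_k\ge p_{km}\mid\mathcal F_{k+1}]. \tag{9}$$

It says that $p_{km}$ is a conditional quantile of $Y_k$. The smallest $y\ge0$ with $G_{k+1}(y)\le f_{m+1}$ is a finite, $\mathcal F_{k+1}$-measurable solution. Because the fares decrease strictly, any choice of solutions is nondecreasing in $m$.

If (9) holds, then (7) gives

$$Y_k>p_{km}\ \Rightarrow\ Z_{k+1}\le f_{m+1},\qquad\qquad Y_k<p_{km}\ \Rightarrow\ Z_{k+1}\ge f_{m+1}. \tag{10}$$

**Theorem 1.** *In the model of Section 1, let the demands have any joint distribution.*

a. *Any levels satisfying (9) are optimal over all policies, at every capacity. If demands are integers, so are the smallest such levels.*

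b. *For every $C$,*

$$V(C)=f_1E\min(C,Y_n)=\min_{Z\ \mathrm{neutral}}f_1E\min\Big(C,\sum_kD_k(Z_k)\Big).$$

c. *Levels that do not depend on $C$ are optimal at every capacity if and only if, for each $k$ and $m$, condition (9) holds almost surely on the event that class $m+1$ has positive demand in period $k+1$.*

**Proof.** Let the levels satisfy (9), and fix $k$. Almost surely there is an $m$ with $f_{m+1}<Z_k<f_m$, and then $D_k(Z_k)=D_{km}$. By (10), $Y_{k-1}\ge p_{k-1,m-1}$ and, if $m<M$, $Y_{k-1}\le p_{k-1,m}$. Lemma 1 with $y=Y_{k-1}$ gives $\Delta_k=0$.

By (8), this policy earns $f_1E\min(C,Y_n)$, and no policy earns more. Together with (6), this proves optimality and part b. If demands are integers, so is each $Y_k$, and so are its smallest quantiles.

For sufficiency in part c, note that deleting the terms with $D_{kj}=D_{k,j-1}$ from (4) does not change $u_k$, an empty maximum being zero. We may therefore replace $p_{km}$ by a solution of (9) wherever class $m+1$ has no demand in period $k+1$. Sales are unchanged, and part a applies.

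For necessity, fix $k$ and $m$, and let

$$B_C=[\,D_{k+1,m}<s_{k+1}-p_{km}<D_{k+1,m+1}\,].$$

This event belongs to $\mathcal F_{k+1}$. On it, (4) gives $s_k=p_{km}$ and $D_{k+1,m}<u_{k+1}<D_{k+1,m+1}$. Optimality at $C$ forces $\Delta_{k+1}=0$ almost surely. By Lemma 2, almost surely on $B_C$,

$$Z_{k+1}<f_{m+1}\ \Rightarrow\ Y_k\ge p_{km},\qquad\qquad Z_{k+1}\ge f_{m+1}\ \Rightarrow\ Y_k\le p_{km}.$$

Since $\Pr[Z_{k+1}<f_{m+1}\mid\mathcal F_{k+1}]=f_{m+1}/f_1$, condition (9) holds on $B_C$.

For each outcome, $s_{k+1}$ is a continuous, unbounded function of $C$ that vanishes at $C=0$. Hence the events $B_C$ with rational $C$ cover $[D_{k+1,m}<D_{k+1,m+1}]$. ∎

In the low-before-high model without ties, (7), (9) and (10) give (2). The following corollary recovers the independent case.

**Corollary 1.** *Suppose that the demands of different periods are independent and generate the information. Then the smallest solutions of (9) are fixed levels, and the optimal expected revenue from $s$ seats and the last $k$ periods is $f_1E\min(s,Y_k)$.*

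**Proof.** By induction, $Y_k$ is a function of the demands and the variables $\xi_j$ of periods $1,\dots,k$. It is therefore independent of $\mathcal F_{k+1}$, and it is the effective demand of the $k$-period problem. Apply Theorem 1. ∎

The right and left derivatives of $f_1E\min(s,Y_k)$ are the two outer terms of (9). For independent low-before-high demands, (9) is thus the subdifferential condition in Theorem 1 of Brumelle and McGill.

### 3.1. Optimality of Fixed Protection Levels

This subsection concerns the low-before-high model, with fixed levels $0\le p_1\le\dots\le p_{n-1}$. Put $S_0=0$, let $A_0$ be the sure event, and define

$$A_k=[S_1>p_1,\dots,S_k>p_k].$$

**Lemma 3.** *Let $\tau\in\{1,\dots,n\}$ be an index such that $S_j\ge p_j$ for all $j<\tau$, and $S_\tau\le p_\tau$ if $\tau<n$. Then the sales under $p$ satisfy*

$$\sum_{k\le\tau}u_k=\min(C,S_\tau).$$

**Proof.** The sum cannot exceed the right-hand side. For the reverse inequality, note first that $s_\tau\ge\min(C,S_\tau)$. This is clear for $\tau=n$. For $\tau<n$, it holds because the earlier classes leave at least $\min(C,p_\tau)$ seats.

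If classes $1,\dots,\tau$ are fully served, the sum is $S_\tau$. Otherwise, let $j\le\tau$ be the smallest index of a class that is not fully served. Then $s_{j-1}\le p_{j-1}\le S_{j-1}$, while classes $1,\dots,j-1$ are fully served. No seat is left over, so the sum is $s_\tau$. ∎

**Theorem 2.** *In the low-before-high model with any joint distribution, let*

$$\varepsilon_k=f_k-f_1\Pr[A_{k-1}\mid\mathcal F_k],\qquad k=1,\dots,n.$$

a. *The expected revenue of the fixed levels $p$ is at least*

$$V(C)-C\,E\big[\max_k\varepsilon_k-\min_k\varepsilon_k\big].$$

*In particular, $p$ is optimal at every capacity if it solves (1) and each event $A_k$ is independent of $\mathcal F_{k+1}$.*

b. *Suppose that all demands are positive almost surely and that $\Pr[S_k=p_k]=0$ for $1\le k<n$. If $p$ is optimal at every capacity, then it solves (1) and each $A_k$ is independent of $\mathcal F_{k+1}$.*

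**Proof.** Let $\tau$ be the largest $k\le n$ for which $A_{k-1}$ occurs. Any policy $u'$ earns

$$\sum_kf_kEu'_k=f_1E\sum_{k\le\tau}u'_k+E\sum_k\varepsilon_ku'_k .$$

The first term is at most $f_1E\min(C,S_\tau)$, and by Lemma 3 the levels $p$ attain this value. Since $\varepsilon_1=0$ and total sales are at most $C$, the sum $\sum_k\varepsilon_ku'_k$ lies between $C\min_k\varepsilon_k$ and $C\max_k\varepsilon_k$ for every policy. This proves part a.

For part b, Theorem 1c shows that each $p_k$ satisfies (9) with $m=k$. We claim that, almost surely, $Y_k=S_k$ on $A_{k-1}$ and $Y_k<p_{k-1}$ off $A_{k-1}$. The claim holds for $k=1$ because $Y_1=X_1$.

Suppose it holds for some $k<n$. Since $p_{k-1}\le p_k$ and ties have probability zero, $Y_k>p_k$ on $A_k$ and $Y_k<p_k$ off $A_k$. Condition (9) then reads

$$f_1\Pr[A_k\mid\mathcal F_{k+1}]=f_{k+1},$$

which is the required conclusion for this $k$. By (10), $Y_{k+1}=Y_k+X_{k+1}I_{A_k}$ almost surely. This gives the claim for $k+1$. ∎

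Thus only one event per class needs to be independent of the past. Section 5 exhibits dependent demands with this property.

### 3.2. Conditioning the Classical Equations—A Counterexample

One might expect that conditioning (1) on $\mathcal F_{k+1}$ would be enough to handle dependence. It is not, because a later protection level can exceed an earlier one.

Take fares $1,\ 1/2,\ 3/8$, let the demands generate the information, and set $C=X_3=11$. There are two equally likely cases:

- $X_2=1$ and $X_1$ is uniform on $(10,12)$;
- $X_2=2$ and $X_1$ is uniform on $(0,2)$.

Both (2) and the conditioned form of (1) give $p_1=11$ in the first case and $p_1=1$ in the second. The effective demand $Y_2$ is then uniform on the union of $(0,1)$, $(3,4)$, $(10,11)$ and $(12,13)$. By (2), the optimal level is $p_2=10.5$.

The conditioned form of (1) requires $\Pr[X_1>p_1,\,S_2>p_2]=3/8$, which gives $p_2=3.5$. The resulting loss in expected revenue is

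$$\int_{3.5}^{10.5}\big(\Pr[Y_2>s]-\tfrac38\big)\,ds=\tfrac78 .$$

## 4. LEAST FAVORABLE DEPENDENCE

We return to arbitrary orders of arrival, and suppose that only the distribution of each $D_{km}$ is specified. Let $\mathcal Q$ be the set of joint distributions of the demand array having these marginals, assumed nonempty. When each period contains a single class, $\mathcal Q$ consists of all couplings of the class demands. Let $V_Q(C)$ be the optimal revenue under $Q$ when the demands generate the information.

For an array of constants $p$, write $c_{km}=p_{km}-p_{k-1,m}$. Define

$$W(C)=\max_p\ \Phi(p),\qquad \Phi(p)=\sum_{k=1}^n\sum_{m=1}^Ma_m\,E\min(D_{km},c_{km}), \tag{11}$$

subject to

$$p_{0m}=0,\qquad p_{nm}=C,\qquad 0\le p_{k1}\le\dots\le p_{kM}\le C.$$

This concave program has $(n-1)M$ variables, whatever the capacity, and involves only one-dimensional expectations. A feasible array defines fixed levels through (4), with $p_{k0}=0$; the entries $p_{kM}$ are auxiliary.

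**Lemma 4.** *There exist a feasible array $p$, numbers $0\le v_{k1}\le\dots\le v_{kM}\le1$ for $1\le k\le n$, and multipliers $\mu_{km}\ge0$ for $1\le k<n$, with $\mu_{k0}=\mu_{kM}=0$, such that*

$$\Pr[D_{km}>c_{km}]\le v_{km}\le\Pr[D_{km}\ge c_{km}], \tag{12}$$

$$a_m(v_{km}-v_{k+1,m})=\mu_{km}-\mu_{k,m-1}\qquad(k<n), \tag{13}$$

$$\mu_{km}(p_{k,m+1}-p_{km})=0\qquad(k<n,\ m<M). \tag{14}$$

**Proof.** Write

$$\Phi(p)=f_1C-\sum_{k,m}a_mE(c_{km}-D_{km})^+.$$

Truncating all entries of an array to $[0,C]$ preserves their order and increases no $c_{km}^+$. It therefore cannot decrease $\Phi$. Hence a maximizer of (11) remains a maximizer when the bounds $0$ and $C$ on the variables are dropped.

Suppose first that the marginals are continuous, so that $\Phi$ is continuously differentiable. Take a maximizer and put $v_{km}=\Pr[D_{km}>c_{km}]$. The Kuhn–Tucker conditions for the linear constraints $p_{km}\le p_{k,m+1}$ are (13) and (14).

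We prove $v_{km}\le v_{k,m+1}$ by downward induction on $k$. If $c_{km}\ge c_{k,m+1}$, the inequality follows from $D_{km}\le D_{k,m+1}$. This case always applies when $k=n$. Otherwise,

$$p_{k,m+1}-p_{km}>p_{k-1,m+1}-p_{k-1,m}\ge0,$$

so $\mu_{km}=0$. Then (13) and the induction hypothesis give

$$v_{km}\le v_{k+1,m}\le v_{k+1,m+1}\le v_{k,m+1}.$$

For general marginals, add to all demands a common independent variable that is uniform on $(0,\eta)$. The resulting arrays $p$ and $v$ are bounded, and $\mu$ is bounded by (13). Any limit point as $\eta\to0$ has the stated properties. ∎

**Theorem 3.** *For any marginals as above and any capacity,*

$$\min_{Q\in\mathcal Q}V_Q(C)=W(C).$$

*Every maximizer of (11), used as fixed protection levels, earns at least $W(C)$ in expectation under every $Q\in\mathcal Q$. Consequently, no adaptive policy has a better guarantee. If the demands and $C$ are integers, (11) has an integer maximizer.*

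**Proof.** Let $p$ be feasible. Lemma 1 with $y=p_{k-1,m}$ gives

$$\begin{aligned}\min(u_k,D_{km})&=\min(s_k,D_{km}+p_{k-1,m})-\min(s_{k-1},p_{k-1,m})\\ &\ge\min(s_k,p_{km})-\min(s_{k-1},p_{k-1,m})-(c_{km}-D_{km})^+ .\end{aligned}$$

Summing over $k$ shows that, for every outcome,

$$\sum_k\min(u_k,D_{km})\ge C-\sum_k(c_{km}-D_{km})^+=\sum_k\min(D_{km},c_{km}).$$

By (3), $ER\ge\Phi(p)$ under every $Q$. This proves the guarantee.

To construct a least favorable distribution, take $p$, $v$ and $\mu$ from Lemma 4. Let $\Lambda_k$ take values in $\{f_1,\dots,f_M,0\}$, with $\Pr[\Lambda_k\ge f_m]=v_{km}$. Summing (13) over classes $1,\dots,m$ gives

$$E(\Lambda_k-f_{m+1})^+-E(\Lambda_{k+1}-f_{m+1})^+=\mu_{km}\ge0,$$

with equality for $m=M$. The means are therefore equal. Since $E(\Lambda_k-t)^+$ is linear in $t$ between consecutive fares, $\Lambda_k$ dominates $\Lambda_{k+1}$ in the convex order.

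By the theorem of Strassen (1965), distributions that increase in the convex order are the marginals of a Markov martingale. We may thus take $\Lambda_n,\dots,\Lambda_1$ to be such a martingale. Müller and Rüschendorf also build on Strassen's theorem in the one-seat case. The $\Lambda_k$ will act as martingale bid prices, as in Akan and Ata (2009).

Put $v_{k0}=0$ and $v_{k,M+1}=1$. Given $\Lambda_k=f_m$, where $1\le m\le M+1$, draw $U_k$ uniformly from $(v_{k,m-1},v_{km})$ using fresh randomness. Then $U_k$ is uniform on $(0,1)$. Set $D_{km}=q_{km}(U_k)$, where

$$q_{km}(t)=\inf\{x\ge0:\Pr[D_{km}>x]\le t\}$$

is computed from the given marginal. The marginals are stochastically ordered in $m$, so this defines a distribution $Q^*\in\mathcal Q$.

By (12), $D_{km}\ge c_{km}$ when $\Lambda_k\ge f_m$, and $D_{km}\le c_{km}$ otherwise. Hence any policy satisfies

$$\min(u_k,D_{km})\le\min(D_{km},c_{km})+(u_k-c_{km})I_{[\Lambda_k\ge f_m]} .$$

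Multiply by $a_m$, sum, and use $\sum_ma_mI_{[\Lambda_k\ge f_m]}=\Lambda_k$. This yields

$$ER\le\Phi(p)+E\sum_k\Lambda_ku_k-\sum_{k,m}a_mv_{km}c_{km}. \tag{15}$$

The sale $u_k$ depends only on $U_n,\dots,U_k$ and on any independent randomization. The martingale property therefore gives

$$E\sum_k\Lambda_ku_k=E\Big[\Lambda_1\sum_ku_k\Big]\le C\,E\Lambda_n .$$

Summation by parts, followed by (13) and (14), gives

$$\sum_{k,m}a_mv_{km}c_{km}=C\,E\Lambda_n+\sum_{k<n}\sum_{m<M}\mu_{km}(p_{km}-p_{k,m+1})=C\,E\Lambda_n .$$

Thus (15) implies $V_{Q^*}(C)\le\Phi(p)\le W(C)$, as required.

Finally, suppose that the demands and $C$ are integers. Let $p$ be a maximizer and let $\xi$ be uniform on $[0,1)$. The rounded array $\lfloor p_{km}+\xi\rfloor$ is feasible. For an integer $d$,

$$\min\big(d,\lfloor\alpha+\xi\rfloor-\lfloor\beta+\xi\rfloor\big)=\lfloor\min(\beta+d,\alpha)+\xi\rfloor-\lfloor\beta+\xi\rfloor,$$

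and the right-hand side has mean $\min(d,\alpha-\beta)$. Rounding therefore preserves $\Phi$ on average, so some rounded array is a maximizer. ∎

## 5. COMPARISON WITH THE EMSRa SOLUTION

In the low-before-high model, the least favorable distribution can be written down explicitly. The argument applies beyond a single cabin, so we give it in that generality.

Require the vector of sales to lie in a *polymatroid* $P\subset\mathbb R_+^n$ (Edmonds 1970). This is a nonempty, compact, downward closed set with the following property: for each $x\ge0$, all maximal elements of $\{b\in P:b\le x\}$ have the same coordinate sum, denoted $\rho(x)$. Several cabins with upgrades assigned at departure give one example. A single leg has $\rho(x)=\min(C,\sum_kx_k)$.

Let $q_k(t)=\inf\{x\ge0:\Pr[X_k>x]\le t\}$. For $z>0$, put

$$x_k(z)=\begin{cases}q_k(z/f_k)&\text{if } z<f_k,\\ 0&\text{otherwise.}\end{cases}$$

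The vector $x(z)$ is nonincreasing in $z$. In this notation, the EMSRa levels are

$$p_k^a=x_1(f_{k+1})+\dots+x_k(f_{k+1}).$$

Define a joint distribution $Q^\circ$ as follows. Draw $T_n$ uniformly from $(0,f_n)$. For $k=n-1,\dots,1$, independently keep $T_k=T_{k+1}$ with probability $f_{k+1}/f_k$; otherwise redraw $T_k$ uniformly from $(f_{k+1},f_k)$. Then $T_k$ is uniform on $(0,f_k)$, so $X_k=x_k(T_k)$ has the prescribed marginal.

**Theorem 4.** *Consider the low-before-high model with given marginals, and let the demands generate the information.*

a. *For every polymatroid $P$, the same distribution $Q^\circ$ minimizes the optimal expected revenue over all joint distributions with these marginals. The minimum is*

$$\int_0^{f_1}\rho(x(z))\,dz=\max_{b\in P}\sum_kf_k\,E\min(X_k,b_k). \tag{16}$$

b. *On a single leg, let $b$ attain this maximum. The fixed levels $p_k=b_1+\dots+b_k$ earn at least (16) under every such joint distribution.*

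c. *On a single leg, the EMSRa levels are optimal under $Q^\circ$, over all policies and at every capacity.*

**Proof.** Under $Q^\circ$, let $\tau=\max\{k:T_1<f_k\}$. Almost surely, $\tau\ge k$ exactly when none of $T_{k-1},\dots,T_1$ is redrawn. Hence

$$\Pr[\tau\ge k\mid T_n,\dots,T_k]=f_k/f_1,\qquad X_kI_{[k\le\tau]}=x_k(T_1).$$

For any policy, the vector with coordinates $u_kI_{[k\le\tau]}$ lies in $P$ and below $x(T_1)$. Therefore

$$\sum_kf_kEu_k=f_1E\sum_{k\le\tau}u_k\le f_1E\rho(x(T_1))=\int_0^{f_1}\rho(x(z))\,dz. \tag{17}$$

On the other hand, for any $b\in P$, the policy that sells $\min(X_k,b_k)$ to class $k$ earns

$$\sum_kf_kE\min(X_k,b_k)=\int_0^{f_1}\sum_k\min(x_k(z),b_k)\,dz$$

under every joint distribution. To prove part a, it remains to find one $b\in P$ such that

$$\sum_k\min(x_k(z),b_k)=\rho(x(z))\qquad\text{for all } z\in(0,f_1). \tag{18}$$

Given $z_1>\dots>z_r$, choose $b^1\le\dots\le b^r$ successively, with $b^i$ maximal in $P$ below $x(z_i)$. The coordinatewise minimum of $b^r$ and $x(z_i)$ lies in $P$ and between $b^i$ and $x(z_i)$, so it equals $b^i$. Thus $b^r$ satisfies the equation in (18) at $z_1,\dots,z_r$. For each $z$, the solutions form a closed subset of the compact set $P$. The finite intersection property now gives (18).

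For part b, put $p_n=b_1+\dots+b_n\le C$. Downward induction shows that $s_k\ge p_k$. Hence $u_k\ge\min(X_k,b_k)$ for every outcome.

For part c, the levels $p_k^a$ are nondecreasing in $k$, and $S_j=\sum_{i\le j}x_i(T_1)$ for $j\le\tau$. If $j<\tau$, then $T_1<f_{j+1}$, so $S_j\ge p_j^a$. If $\tau<n$, then $T_1\ge f_{\tau+1}$, so $S_\tau\le p_\tau^a$. By Lemma 3, the EMSRa sales satisfy

$$\sum_{k\le\tau}u_k=\min(C,S_\tau)=\rho(x(T_1)).$$

They therefore attain equality in (17). ∎

### Remarks

a. If the distribution of $X_1$ is continuous, then $x_1$ is strictly decreasing on $(0,f_1)$. The events $A_k$ formed with the EMSRa levels then equal $[\tau>k]$. Under $Q^\circ$, these levels solve (1) exactly and satisfy the condition of Theorem 2.

b. The right-hand side of (16) is the revenue of the best partition of capacity among the classes. Under $Q^\circ$, neither nesting nor adaptation improves on it. Carroll (2017) proved a separation result of a similar kind for multidimensional screening.

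c. Part c concerns $Q^\circ$ alone, and EMSRa need not have the guarantee in part b. Take fares $1$ and $1/2$, demands uniform on $(0,1)$, and $C=1$. The EMSRa level is $1/2$. It earns $29/48$ under independence, $28/48$ under $Q^\circ$, and $27/48$ when $X_1=X_2$. The level $2/3$ from part b earns at least $28/48$ under every joint distribution.

## 6. SUMMARY

On one leg with firm bookings and recorded requests, the seat allocation problem reduces to Littlewood's rule applied to an effective demand, whatever the dependence and the order of arrival. The resulting conditions characterize the protection levels that are optimal at every capacity, and they contain the conditions of Brumelle and McGill as a special case.

When only marginals are known, fixed levels obtained from the program (11) give the best possible guarantee. When lower classes book first, one distribution is least favorable for all capacities, and EMSRa is exact for it. The case of a known dependent distribution with unobserved refusals is settled here only when the optimal levels are fixed.
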